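# The Price of Disjoint Paths in Combinatorial Rising Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a combinatorial rising bandit, a learner repeatedly selects a set of base arms, and each base arm improves when it is used. For increments that decay as $n^{-c}$, Song et al. (2026) proved a regret lower bound of $\Omega(LT^{2-c})$, where $L$ is the size of an action and $T$ is the horizon. This bound does not grow with the number of alternatives. We determine how far it can be improved on series-parallel networks that contain $m$ edge-disjoint paths of maximum length $L$. Deterministic policies, including CRUCB, always lose a further factor $m^{c-1}$. For randomized policies and $1<c\le 3/2$, the factor that cannot be avoided is $\exp(\Theta(\sqrt{\log m}))$. We prove the lower bound on every such network, and we construct networks and a policy that attain it. As a consequence, there are path problems on which every deterministic policy is suboptimal by a power of the number of base arms, at all large horizons.

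## 1 Introduction

Rising bandits model options that get better with practice (Heidari et al., 2016; Metelli et al., 2022). Song et al. (2026) introduced the Combinatorial Rising Bandit (CRB), in which an action, or super arm, consists of at most $L$ of $K$ base arms. Their main application is path planning, where each edge is a skill and following a path trains all its edges.

For increments bounded by $(n+1)^{-c}$, they prove a lower bound of $\Omega(L\max\{\sqrt T,T^{2-c}\})$. The upper bound for their algorithm, CRUCB, grows with $K$, while the lower bound comes from a network with only two edges in parallel. It is natural to expect a much stronger lower bound on wide networks. If $m$ paths of length $L$ are placed side by side, the learner has about $T/m$ rounds to test each one, and its regret is $\Omega(m^{c-1}LT^{2-c})$. Does every network with $m$ edge-disjoint paths contain a problem this hard?

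For deterministic policies the answer is yes. For randomized policies it is no, even if $m^{c-1}$ is replaced by any positive power of $m$.

The reason is that a long path passes through many forks. The learner can run different experiments at a few randomly chosen forks in the same rounds, while playing well at the others. These experiments act as a poll, and they can show what a subnetwork would be worth after training even though most of its edges remain poorly trained. Polling has two limits. Nested balanced forks let an adversary hide value in correlations that a poll cannot see. Long sequences of unbalanced forks hide value that can be detected but not located. Trading one limit against the other gives the factor $\exp(\Theta(\sqrt{\log m}))$.

The paper makes three contributions.

- **Deterministic policies.** They have regret $\Omega(m^{c-1}LT^{2-c})$ on every action set with $m$ disjoint super arms of maximum size $L$ (Section 3).
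- **Wide networks that are easy.** For $c\le3/2$, we construct networks on which a randomized policy has regret $\exp(O(\sqrt{\log m}))\,LT^{2-c}$. Iterating the construction separates randomized from deterministic policies by $K^{\Omega(1)}$ (Sections 4 and 5.1).
- **A matching lower bound.** On every series-parallel network with $m$ edge-disjoint longest paths, every policy has regret $\exp(\Omega(\sqrt{\log m}))\,LT^{2-c}$ (Section 5.2).

Appendix A discusses earlier work and the origins of the techniques.

## 2 Problem formulation

We use the CRB model with additive rewards and semi-bandit feedback. At round $t$, the learner selects a super arm $S_t\in\mathcal S$, observes the outcomes of its base arms, and earns their sum. Outcomes are independent and $\sigma^2$-subgaussian, which includes the noiseless case. The $n$-th pull of base arm $e$ has mean $\mu_e(n)\in[0,1]$.

Fix $c\in(1,2)$ and write $\alpha=c-1$. The class $\mathcal A_c$ consists of the instances in which every $\mu_e$ is concave and
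$$0\le\mu_e(n+1)-\mu_e(n)\le(n+1)^{-c}.$$
We regard the curves as defined for all $n$, extending them by constants if necessary. Their limits $\bar\mu_e$ satisfy $0\le\bar\mu_e-\mu_e(n)\le n^{-\alpha}/\alpha$.

**Networks.** A *network* is a single directed edge, a series composition of networks, or a parallel composition of two networks. A parallel composition is a *fork*, and its two parts are its *branches*. The *subnetworks* are the nodes of this decomposition. Base arms are edges, and super arms are source-to-sink paths.

**Definition 1.** An *$(m,L)$-network* has maximum path length $L$ and contains $m$ edge-disjoint paths of length $L$. It is *uniform*, of *width* $m$, if these paths cover all its edges.

In a uniform network, $K=mL$, all paths have length $L$, and all subnetworks are uniform. Components in series have equal widths. The branches of a fork have equal lengths, and their widths add. For a uniform network $N$ of length $L_N$ and edge weights $\theta$, let
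$$V_N(\theta)=\frac1{L_N}\max_{\text{paths }P}\theta(P),\qquad V(N)=V_N(\bar\mu),$$
where $\theta(P)=\sum_{e\in P}\theta_e$.

**Regret minimization.** The regret $\mathrm{Reg}_\nu(\pi,T)$ is the expected reward of the best policy for the instance $\nu$ minus that of $\pi$. For a network $G$, let
$$\mathrm{Reg}^*(G,T)=\inf_\pi\sup_{\nu\in\mathcal A_c}\mathrm{Reg}_\nu(\pi,T).$$
The infimum is over randomized policies, which may know $G$, $T$, $c$ and $\sigma$. Constants written $C$ or hidden in $O(\cdot)$ depend only on $c$, unless stated otherwise.

## 3 Limits of deterministic policies

For deterministic policies, the expected strengthening holds whatever other actions are available.

**Theorem 1.** *Suppose all super arms have size at most $L$, and $m$ pairwise disjoint ones have size $L$. If $T\ge m\ge40$, then every deterministic policy $\pi$ has a noiseless instance $\nu\in\mathcal A_c$ with*
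$$\mathrm{Reg}_\nu(\pi,T)\ge\tfrac1{80}\,m^{c-1}LT^{2-c}.$$

Appendix B.1 gives the proof. The adversary assigns extra growth to base arms that the policy will not train long enough. The theorem covers CRUCB with fixed tie-breaking, and it covers any deterministic redesign of its index.

## 4 Proposed method: Sampled Routing

In this section $\alpha\le1/2$. The method turns a network and its policy into a much wider network with a slightly worse policy. We use the following guarantee because it can be iterated. Let $Y_t$ be the average outcome on the path played at round $t$.

**Definition 2.** A uniform network $N$ has *rate* $A$ if, for each $T$, some policy satisfies
$$\mathbb E\max_{u\le T}\Big|\sum_{t\le u}(Y_t-V(N))\Big|\le AT^{1-\alpha}\qquad\text{on all of }\mathcal A_c.$$

No policy earns more than $TL_NV(N)$ in expectation. Hence rate $A$ implies $\mathrm{Reg}^*(N,T)\le AL_NT^{2-c}$.

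**Construction.** Fix integers $1\le r\le D$ with $D\ge2$. Let $g$ be the least integer with $z:=(10/7)^g\ge2D+1$, and put
$$M=\sum_{j\le r}\binom Dj,\qquad J=r(g+2),\qquad f=(3/2)^J.$$
Let $q$ be the least integer with
$$q\ge2JDf,\qquad q\ge128D^2f^2\ln(8JMfq^{2D}).\tag{1}$$
Set $\ell=q^2$ and $s=\lceil8\ln(3M\ell^Df)\rceil$. Then $\ell=D^{O(r)}$, $s=O(D^3)$, and $(D/r)^r\le M\le(D+1)^r$.

Given a uniform network $H$ of rate $A\ge1$, define networks $G_{d,\rho}$ as follows.

- If $d=0$ or $\rho=0$, then $G_{d,\rho}$ is $\ell^d$ copies of $H$ in series. We call it *plain*.
- Otherwise, $G_{d,\rho}$ is $\ell$ forks in series. Fork $v$ has a branch $N_v^-$ that is a copy of $G_{d-1,\rho-1}$ and a branch $N_v^+$ that is a copy of $G_{d-1,\rho}$.

The network $G=G_{D,r}$ is uniform. It is $\ell^D$ times longer than $H$ and, by Pascal's rule, $M$ times wider.

We call the copies of $H$ *units*. The *blocks* are $G$ and the branches created above, and a copy of $G_{d,\rho}$ has *height* $d$ and *rank* $\rho$. The *forks of a block* are its $\ell$ top-level forks. A *route* is the sequence of units along a path. Its *gap* in a block $N$ is $V(N)$ minus the average of $V(x)$ over its units $x$.

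**Queries.** Let $I$ be the least positive integer with $(3/2)^{I/\alpha}\ge T$. Put $i_0=I-J$ and
$$\varepsilon_i=4A(2/3)^i,\qquad n_i=\lceil(3/2)^{i/\alpha}\rceil,\qquad s_i=s(I-i+1).$$
Each unit has a private program, which advances one step whenever the unit is traversed. For $i=1,\dots,I$ in order, the program executes $s_i$ fresh runs of the $n_i$-round policy for $H$. Let $y_i(x)$ be the median of the average outcomes of these $s_i$ runs in unit $x$.

A *level-$i$ query* follows one route for $t_i=\sum_{i'=1}^is_{i'}n_{i'}$ rounds. Afterwards, $y_{i'}(x)$ is known for all $i'\le i$ and all units $x$ on that route. For $i\le0$, set $y_i=0$ and $t_i=0$.

> **Algorithm 1: Sampled Routing** (halt when $T$ rounds have elapsed)
>
> 1. Initially everything is *live*. For $i=1,\dots,i_0$:
>    - Cover the live units by $M$ level-$i$ queries along live routes.
>    - Give each live block its *plug-in value*, the largest average of $y_i$ over its live routes.
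>    - Delete each branch whose plug-in value is more than $2\varepsilon_i$ below that of its live sibling.
> 2. Compute $P=\mathtt{Solve}(G,r)$, defined below.
> 3. Follow $P$ in all remaining rounds.

**Estimation.** In each non-plain block, independently draw disjoint uniformly random sets $\mathcal P_j,\mathcal P'_j$ of $q$ forks each, for $i_0<j\le I$. By (1), these *sampled forks* are at most a $1/(Df)$ fraction of the block's forks.

Let $N$ be a block of height $d$ and rank $\rho$ that is live after Step 1. Let $\hat V_{i_0}(N)$ be its plug-in value at level $i_0$. We define $\hat V_j(N)$ recursively for $i_0<j\le I-2\rho$.

If $N$ is plain, its *raw estimate* is the average of $y_j$ over its units. Otherwise, for a fork $v$ with two live branches, put
$$F_j(v)=\hat V_j(N_v^+),\qquad F'_j(v)=\big(\hat V_{j+2}(N_v^-)-\hat V_{j-1}(N_v^+)\big)_+.$$
If $v$ has a single live branch $X$, put $F_j(v)=\hat V_j(X)$ and $F'_j(v)=0$. Define $F_{i_0}$ and $F'_{i_0}$ by the same formulas with every subscript replaced by $i_0$. The raw estimate is
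$$\hat V_{i_0}(N)+\frac1q\sum_{v\in\mathcal P_j}(F_j-F_{i_0})(v)+\frac1q\sum_{v\in\mathcal P'_j}(F'_j-F'_{i_0})(v).\tag{2}$$
In both cases, $\hat V_j(N)$ is the projection of the raw estimate onto the interval
$$\hat V_{j-1}(N)\pm\omega_d\varepsilon_j/2,\qquad\text{where }\omega_d=1+d/D.\tag{3}$$

In (2), no sampled fork needs accurate estimates of both branches. It needs either its high-rank branch alone, or its low-rank branch together with a coarser estimate of the other. Because of this, the cost depends exponentially on the rank but does not grow with the height.

Let $j_k=i_0+kg$ and $\delta_k=\varepsilon_{j_k}$ for $0\le k\le r$, so that $j_r=I-2r$. For $k\ge1$, a *stage-$k$ batch* consists of $\lfloor8^r(4/3)^{j_k-i}\rfloor$ queries of each level $i\in(i_0,j_k+2r]$, in increasing order of level. Lemma 3 shows that one batch determines $\hat V_{j_k}(N)$. Moreover, the batch can be run *around* any live route $P$ of $N$, meaning that it leaves $P$ only in the sampled forks of $N$.

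**Solver.** If $k=0$ or $N$ is plain, $\mathtt{Solve}(N,k)$ returns any live route. Otherwise it performs the following steps in all forks of $N$ simultaneously and concatenates the results.

1. Take the live branches as candidates.
2. For $k'=1,\dots,k$, process each candidate $X$ in turn: compute $P=\mathtt{Solve}(X,k'-1)$, and obtain $\hat V_{j_{k'}}(X)$ from a stage-$k'$ batch around $P$. Then drop a candidate if its estimate is more than $4\delta_{k'}$ below the other's.
3. Return $\mathtt{Solve}(X,k)$ for the candidate $X$ with the largest last estimate.

Dropping a candidate affects only the current call. To keep the forks synchronized, a lone candidate is processed twice, and a plain block repeats its only route while other blocks of its height work. The sequence of query levels then depends only on the height and on $k$.

## 5 Regret analysis

### 5.1 Regret upper bound of Sampled Routing

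**Theorem 2.** *Let $1<c\le3/2$. If $H$ has rate $A\ge1$, then Algorithm 1 gives $G_{D,r}$ the rate $CD^7\,18^rA$.*

The construction multiplies the width by at least $(D/r)^r$, whereas the power of $D$ in the rate does not depend on $r$. Choosing $D=r2^r$ gives the following examples.

**Corollary 1.** *Let $1<c\le3/2$.*

*(i) For every $m\ge2$, there is an $(m,L)$-network $G$ such that, for all $T$,*
$$\mathrm{Reg}^*(G,T)\le(1+\sigma)\exp\big(C\sqrt{\log m}\big)\,LT^{2-c}.$$

*(ii) For every $\delta>0$, there are $\beta>0$ and arbitrarily large uniform networks $G$ of width $m=K^\beta$ such that, for all $T$,*
$$\mathrm{Reg}^*(G,T)\le C(1+\sigma)\,m^\delta LT^{2-c}.$$

Both statements are proved in Appendix B.2. Take $\delta<c-1$ in (ii). Theorem 1 then shows that every deterministic policy exceeds the minimax regret by a factor $K^{\Omega(1)}$, for all $T\ge m$.

For $c>3/2$ we have $\mathcal A_c\subseteq\mathcal A_{3/2}$, so Corollary 1 holds with $\sqrt T$ in place of $T^{2-c}$. Thus, for every $c\in(1,2)$, the presence of $m$ disjoint paths cannot by itself improve the lower bound of Song et al. by a power of $m$.

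### 5.2 Regret lower bound on every network

The remaining factor in Corollary 1(i) is necessary.

**Theorem 3.** *For each $c\in(1,2)$, there are $a>0$ and $m_0$ such that every $(m,L)$-network $G$ with $T\ge m\ge m_0$ satisfies*
$$\mathrm{Reg}^*(G,T)\ge\exp\big(a\sqrt{\log m}\big)\,LT^{2-c}.$$
*The bound already holds on noiseless instances.*

The proof, in Appendix B.3, is a dichotomy. Either extra growth can be hidden in randomly chosen branches, or the network contains about $\sqrt{\log m}$ nested layers of forks. In the second case we construct two distributions over instances that have different optimal values and that no policy can distinguish.

**Corollary 2.** *Fix $\sigma\ge0$ and $1<c\le3/2$. As $m\to\infty$,*
$$\inf_G\ \sup_{T\ge m}\ \frac{\mathrm{Reg}^*(G,T)}{LT^{2-c}}=\exp\big(\Theta(\sqrt{\log m})\big),$$
*where $G$ ranges over $(m,L)$-networks of all lengths $L$.*

## 6 Conclusion

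We determined how much regret is forced by $m$ disjoint paths in a series-parallel CRB, up to the constant in the exponent. Deterministic policies pay at least as much as if the paths were unrelated, while randomized policies can pay a subpolynomial factor.

The examples mark the limit of possible lower bounds and are not meant as practical algorithms. The networks are very long, the exponent $\beta$ is small, and Sampled Routing needs $c$ and $T$, which CRUCB does not. We do not know whether Theorem 3 extends to all acyclic graphs or to arbitrary action sets.

## Appendix A: Comparison with earlier work

The closest result is Theorem 5 of Song et al. (2026). Its $LT^{2-c}$ term comes from $L$ two-armed problems in series. Fiandri et al. (2024) and Amichay and Mansour (2025) prove regret lower bounds for other classes of non-combinatorial rising bandits. Placing disjoint paths side by side is a standard way to prove semi-bandit lower bounds (Kveton et al., 2015). These works select a hard action set. Theorem 3 instead applies to every series-parallel network, including those built to help the learner.

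Randomization is known to help non-combinatorial rising bandits under a different criterion, the competitive ratio. For long horizons, this ratio is $\Theta(K)$ for deterministic policies (Patil et al., 2023) and $\Theta(\sqrt K)$ for randomized ones (Blum and Ravichandran, 2025; Li, 2026). That gain comes from finding the best arm with small probability, which does not give small regret. Our separation relies on shared base arms. The truncated linear curves in Appendix B.1, and the adversary argument for Theorem 1, follow this literature and Metelli et al. (2022).

Step 1 of Algorithm 1 is successive elimination (Even-Dar et al., 2006). The estimator borrows the idea of mixing accuracy levels from multilevel Monte Carlo (Giles, 2008). It is related to recursive schemes for optimal stopping (Goldberg and Chen, 2018; Beck et al., 2023), which count samples. Here, samples in series can be taken together and only parallel alternatives take extra time, which leads to the asymmetric estimator (2) and the projection (3). The recursion in height and rank is that of bounded-rank trees (Ehrenfeucht and Haussler, 1989). The basic step in Lemma 8 is the two-share visual secret-sharing scheme of Naor and Shamir (1994), an instance of bounded indistinguishability (Bogdanov et al., 2016).

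## Appendix B: Proof of theorems

### B.1 Proof of Theorem 1

For an integer $n\ge1$ and $\theta\in[0,1]^K$, let $\nu_\theta$ be the noiseless instance
$$\mu_e(u)=(2n)^{-c}\min\{u,(1+\theta_e)n\}.$$
These curves are concave and lie in $[0,1]$. Their increments are at most $(2n)^{-c}$ and vanish for $u\ge2n$, so $\nu_\theta\in\mathcal A_c$. The first $n$ pulls of a base arm do not depend on $\theta$.

Let $\Delta=2^{-c}n^{-\alpha}$, and let $U$ be the set of base arms that the policy pulls more than $n$ times. The policy earns at most $\Delta(L+\theta(S_t\cap U))$ in round $t$. Always playing a super arm $S$ of size $L$ earns at least $(T-2n)\Delta(L+\theta(S))$. Therefore
$$\mathrm{Reg}_{\nu_\theta}(\pi,T)\ge\Delta\Big(T\,\mathbb E\big[\theta(S)-\max_{S'}\theta(S'\cap U)\big]-4nL\Big).\tag{4}$$

Take $n=\lceil4T/m\rceil\le5T/m$ and run the deterministic policy on $\nu_0$. Then $|U|\le LT/n\le mL/4$. So one of the disjoint super arms, say $S$, has $|S\cap U|\le L/4$.

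Let $\theta$ be the indicator of $S\setminus U$. The policy has the same run on $\nu_\theta$ as on $\nu_0$. By (4), its regret is at least $\Delta LT(3/4-20/m)\ge\Delta LT/4$. Finally, $\Delta\ge(m/T)^\alpha/20$. ∎

### B.2 Proofs of Theorem 2 and Corollary 1

We use two forms of Hoeffding's inequality (Hoeffding, 1963).

- If each of $n$ events has conditional probability at most $1/4$ given the past, then at least half of them occur with probability at most $\exp(-n/8)$.
- Take $q$ draws without replacement from a population contained in an interval of length $R$. Their mean differs from the population mean by more than $x$ with probability at most $2\exp(-2qx^2/R^2)$.

**Set-up.** Draw all outcomes and all private randomness of the units in advance. Then every $y_i(x)$ and every $\hat V_j(N)$ is defined, whether or not it is observed. The values $y_i(x)$, and hence the live part of $G$, are independent of the sampled forks.

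Discarding initial pulls preserves both membership in $\mathcal A_c$ and the limits $\bar\mu$. So each run in a unit satisfies Definition 2 conditionally on its past. By Markov's inequality, a level-$i$ run average is within $\varepsilon_i$ of $V(x)$ with conditional probability at least $3/4$. Hence
$$\Pr\big(|y_i(x)-V(x)|>\varepsilon_i\big)\le\exp(-s_i/8).\tag{5}$$

Call level $i$ *accurate* if $|y_i(x)-V(x)|\le\varepsilon_i$ for every unit $x$. Levels $i\le0$ are always accurate. The *good event* is that all levels are accurate and each sample mean in (2) is within $\varepsilon_I/(2D)$ of the corresponding mean over all $\ell$ forks.

By (3), we always have $|\hat V_j-\hat V_{i_0}|\le\sum_{i>i_0}\varepsilon_i=2\varepsilon_{i_0}$. The terms in (2) therefore lie in $[-4\varepsilon_{i_0},4\varepsilon_{i_0}]$. They depend only on the units and on the samples of lower blocks, so they are independent of the samples of $N$. There are at most $2M\ell^D$ blocks, and $\varepsilon_{i_0}=f\varepsilon_I$. By (1), the probability that some sample mean fails is at most
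$$2M\ell^D\cdot2J\cdot2\exp\big(-q/(128D^2f^2)\big)\le1/f.\tag{6}$$

**Lemma 1 (Elimination).** *Let $i\le i_0$, and suppose all levels up to $i$ are accurate. After level $i$:*

- *every live block has a live optimal route, and its plug-in error is at most $\varepsilon_i$;*
- *every live branch is within $4\varepsilon_i$ of the value of its fork;*
- *every live route in a block of height $d$ has gap at most $4d\varepsilon_i$.*

*Proof.* For $i\le0$, nothing has been deleted and $\varepsilon_i\ge1$. For $i\ge1$, optimal routes are live before level $i$ by induction, so plug-in errors are at most $\varepsilon_i$. A deleted branch is thus strictly worse than its sibling, and a surviving branch is within $4\varepsilon_i$ of the better one. The gap of a route is the average, over forks, of the loss from the chosen branch plus the gap inside that branch. Induction on $d$ gives the last claim. ∎

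**Lemma 2 (Accuracy).** *On the good event, $|\hat V_j(N)-V(N)|\le\omega_d\varepsilon_j$ for every live block $N$ of height $d$ and every $j$ for which the estimate is defined.*

*Proof.* We induct on $d$, and then on $j$. Lemma 1 covers $j=i_0$. For $j>i_0$, we first show that the raw estimate has error at most $\omega_d\varepsilon_j$. This is immediate for plain blocks.

Otherwise put $\xi=\omega_{d-1}\varepsilon_j$. Consider a fork $v$ with two live branches of values $V^-$ and $V^+$. Write $u=\hat V_{j+2}(N_v^-)$, $u_0=\hat V_{j-1}(N_v^+)$ and $u_1=\hat V_j(N_v^+)$. Then
$$F_j(v)+F'_j(v)=\max\{u,u_0\}+u_1-u_0.$$
The difference $\max\{V^-,V^+\}-\max\{u,u_0\}$ lies between $V^--u$ and $V^+-u_0$. So $V(v)-F_j(v)-F'_j(v)$ lies between
$$(V^--u)-(u_1-u_0)\qquad\text{and}\qquad V^+-u_1.$$
By induction and (3), the first number has absolute value at most $4\xi/9+\xi/2<\xi$. The second has absolute value at most $\xi$. A fork with one live branch also has error at most $\xi$, because that branch is optimal.

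The average of $F_{i_0}+F'_{i_0}$ over all forks equals $\hat V_{i_0}(N)$. Hence (2) has error at most $\xi+\varepsilon_I/D\le\omega_d\varepsilon_j$.

Now put $\xi'=\omega_d\varepsilon_j$. By induction on $j$, $|\hat V_{j-1}(N)-V(N)|\le3\xi'/2$. So the interval (3) meets the interval $V(N)\pm\xi'$. Projecting a point of the latter interval onto the former keeps it in the latter. ∎

**Lemma 3 (Cost of estimation).** *Let $P$ be a live route of a live block $N$ of rank $\rho$, and let $i_0\le j\le I-2\rho$. After Step 1, all estimates $\hat V_{j'}(N)$ with $j'\le j$ are determined by a list of queries along live routes around $P$. The list has at most $8^\rho(4/3)^{j-i}$ queries of each level $i\in(i_0,j+2\rho]$, and none of other levels.*

*Proof.* No query is needed if $j=i_0$, and one level-$j$ query suffices for a plain block. Otherwise we induct on the height.

A fork in $\mathcal P_{j'}$ needs the list for one branch, at index $j'\le j$ and rank at most $\rho$. A fork in $\mathcal P'_{j'}$ needs at most two lists. Their levels are at most $j+2\rho$, and their total number of level-$i$ queries is at most
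$$8^{\rho-1}(4/3)^{j+2-i}+8^\rho(4/3)^{j-1-i}=\tfrac{35}{36}\,8^\rho(4/3)^{j-i}.$$
Each fork belongs to at most one sample. Since the forks are in series, one level-$i$ query of $N$ can execute one level-$i$ query in every fork. Forks with nothing to execute follow $P$. ∎

These lists depend only on $P$, the live part and the samples. Padding them with queries along $P$ gives the batches of Section 4.

**Lemma 4 (Solver).** *On the good event, for a live block $N$ of height $d$, $\mathtt{Solve}(N,k)$ returns a route of gap at most $4d\delta_k$. During the call, every query of a stage-$k'$ batch has gap at most $(8d+4)\delta_{k'-1}$ in $N$.*

*Proof.* Plain blocks have no gap, and Lemma 1 covers $k=0$. Otherwise we induct on $d$.

Stage-$k'$ estimates have error at most $2\delta_{k'}$, so a best branch is never dropped. Every candidate entering iteration $k'$ is within $8\delta_{k'-1}$ of the value of its fork; for $k'=1$ this follows from Lemma 1. The final choice is within $4\delta_k$. The bound on the returned route follows.

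Consider a stage-$k'$ batch issued directly by this call, in a branch $X$ around a route $P$. The route $P$ has gap at most $4(d-1)\delta_{k'-1}$ in $X$. Leaving $P$ in the sampled forks adds at most $4D\varepsilon_{i_0}/(Df)=4\varepsilon_I\le4\delta_{k'-1}$. Including the loss from choosing $X$, the gap is at most $(4d+8)\delta_{k'-1}\le(8d+4)\delta_{k'-1}$.

Now consider a stage-$k''$ batch inside a recursive call. That call is either $\mathtt{Solve}(X,k'-1)$ with $k''<k'$, or $\mathtt{Solve}(X,k)$ with $k''\le k$. In both cases, choosing $X$ adds at most $8\delta_{k''-1}$ to the inductive bound. Averaging over the synchronized forks finishes the proof. ∎

*Proof of Theorem 2.* Give a level-$i$ query the *price* $p_i=0.7^{I-i}$. Since $t_I\ge T$, we may count Step 3 as one level-$I$ query. Stopping at round $T$ only decreases the nonnegative costs bounded below.

**Total price.** Step 1 has price at most $M\sum_{i\le i_0}p_i\le\frac{10}3Mz^{-r}\le4$. Since $0.7\cdot\frac43=\frac{14}{15}$, a stage-$k$ batch has price at most
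$$8^r\,0.7^{I-2r-j_k}\sum_{u\ge0}(14/15)^u=15\cdot8^rz^{k-r}.$$
Let $W(d,k)$ be the sum of $z^{k'}$ over the batches of a call at height $d$, where $k'$ is the stage of the batch. Then $W(0,k)=W(d,0)=0$ and
$$W(d,k)=W(d-1,k)+2\sum_{k'=1}^k\big(W(d-1,k'-1)+z^{k'}\big).$$
As $z\ge2D+1$, induction gives $W(d,k)\le w_dz^k$, where $w_0=0$ and $w_d=(1+1/D)w_{d-1}+3$. Thus $w_D\le6D$. On every event, the total price is at most $\Pi:=95D\,8^r$.

**Deviations inside units.** Give each step of a run of length $n$ the weight $An^{-\alpha}$, and let $\psi(u)$ be the total weight of the first $u$ steps of a program. The weights are nonincreasing, so $\psi$ is subadditive.

Summing geometric series shows that both $t_i\varepsilon_i$ and $\psi(t_i)$ are at most $CsA(I-i+1)(3/2)^{i(1-\alpha)/\alpha}$. We have $(1-\alpha)/\alpha\ge1$ and $2/3<0.7$. Hence, for some $Q=O(sAT^{1-\alpha})$,
$$t_i\varepsilon_i\le Qp_i,\qquad\psi(t_i)\le Qp_i.\tag{7}$$

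Let $\mathrm{gap}_t$ be the gap in $G$ of the route at round $t$. Then $Y_t-V(G)$ equals $-\mathrm{gap}_t$ plus the average, over the $\ell^D$ units $x$ of the route, of the deviation of their average outcomes from $V(x)$.

Whether a run starts is decided before any of its randomness is used. So, conditionally on starting, a run of length $n$ has expected maximal cumulative deviation at most $An^{1-\alpha}$. The first run has bounded length, and consecutive run lengths have bounded ratios. The runs started in the first $u$ steps of a program therefore satisfy $\sum An^{1-\alpha}\le C\psi(u)$. By subadditivity and (7),
$$\mathbb E\max_{u\le T}\Big|\sum_{t\le u}(Y_t-V(G))\Big|\le\mathbb E\sum_{t\le T}\mathrm{gap}_t+CQ\Pi.\tag{8}$$

**Gaps on the good event.** Put $\Gamma=12D(3/2)^{g+2r}$. Since $(3/2)^g\le z^2=O(D^2)$, we have $\Gamma=O(D^3(9/4)^r)$. Every level-$i$ query has gap at most $\Gamma\varepsilon_i$:

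- in Step 1, the gap is at most $4D\varepsilon_{i-1}$, by Lemma 1;
- in a stage-$k$ batch, it is at most $12D\delta_{k-1}$, by Lemma 4, and $i\le j_{k-1}+g+2r$;
- in Step 3, it is at most $4D\varepsilon_{I-2r}$, by Lemma 4.

By (7), the gaps sum to at most $\Gamma Q\Pi$.

**Failures.** Suppose $i$ is the first inaccurate level, and put $u=I-i+1$. By (5) and the choice of $s$, this has probability at most $3^{-u}/f$. Lemma 1 still applies through level $i'=\min\{i-1,i_0\}$, so the queries of Step 1 up to that level obey the preceding bound. All later routes have gap at most $4D\varepsilon_{i'}\le4Df(3/2)^u\varepsilon_I$. Summing over $u\ge1$, these events add at most $4DT\varepsilon_I$ to the expected sum of gaps.

If all levels are accurate but a sample mean fails, every route after Step 1 has gap at most $4Df\varepsilon_I$. By (6), this adds at most another $4DT\varepsilon_I$.

Finally, $T\varepsilon_I\le4AT^{1-\alpha}$ and $s=O(D^3)$. So (8) is $O(\Gamma Q\Pi)=O(D^718^rAT^{1-\alpha})$. ∎

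*Proof of Corollary 1.* On a single edge, the total bias is at most $\sum_{n\le T}n^{-\alpha}/\alpha$. By Doob's $L^2$ inequality, the expected maximal partial sum of the noise is at most $2\sigma\sqrt T$ in absolute value. So an edge has rate $A_0=1/(\alpha(1-\alpha))+2\sigma$.

Take $D=r2^r$. Then $M\ge2^{r^2}$, and Theorem 2 multiplies the rate by $2^{O(r)}$.

For (i), let $H$ be an edge and $r=\lceil\sqrt{\log_2m}\rceil$.

For (ii), fix $r$ so large that the multiplier is at most $M^\delta$. Start from an edge and apply the construction $u$ times. The result has width $m=M^u$, has $K=(M\ell^D)^u$ edges, and has rate $A_0m^\delta$. Take $\beta=\log M/\log(M\ell^D)$. ∎

### B.3 Proof of Theorem 3

**Set-up.** Two edges are *parallel* if no path contains both, that is, if the smallest subnetwork containing them is a fork. Let $\mathrm{wd}(U)$ be the largest number of pairwise parallel edges in $U$. This quantity adds across a fork and takes the maximum across a series composition. By induction, $U$ can be covered by $\mathrm{wd}(U)$ paths.

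Let $N$ be uniform. A *$B$-search* deterministically and adaptively reads entries of $\theta\in[0,1]^{E(N)}$. On every input, the set $U$ of edges it reads must satisfy $\mathrm{wd}(U)<B$. Define
$$\mathrm{hard}_B(N)=\sup_{\text{priors}}\ \inf_{B\text{-searches}}\ \mathbb E\big[V_N(\theta)-V_N(\theta\mathbf 1_U)\big],$$
where the priors have finite support.

Let $G'$ be the union of the $m$ disjoint longest paths of $G$. It is a uniform network obtained by deleting branches from $G$. In particular, two of its edges are parallel in $G'$ exactly when they are parallel in $G$.

**Lemma 5 (Reduction).** *If $T\ge B$ and $\mathrm{hard}_B(G')>\epsilon\ge16/B$, then $\mathrm{Reg}^*(G,T)\ge\frac1{16}\epsilon B^\alpha LT^{1-\alpha}$.*

*Proof.* Use the instances $\nu_\theta$ of Appendix B.1 with $n=\lceil T/B\rceil\le2T/B$. Draw $\theta$ on $G'$ from a prior witnessing the hypothesis, and set it to zero elsewhere.

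Fix the policy's random seed. The policy reads $\theta_e$ only when it pulls $e$ more than $n$ times. Parallel edges are pulled in different rounds, so $\mathrm{wd}(U)\le T/(n+1)<B$. The policy is therefore a $B$-search.

Each path of $G$ meets $G'$ within a single path of $G'$. Apply (4) with $S$ the best path of $G'$ for $\theta$, and average over $\theta$ and the seed. The regret is at least $\Delta L(T\epsilon-4n)\ge\Delta LT\epsilon/2$. Finally, $\Delta\ge(B/T)^\alpha/8$. ∎

For example, on $m$ paths side by side, put $\theta=1$ on a random path and take $B=\lfloor m/2\rfloor$. This gives the bound $\Omega(m^{c-1}LT^{2-c})$ mentioned in Section 1.

For a subnetwork $X$ of $N$, let $\lambda(X)=L_X/L_N$ be its *relative length*. A *chain* is a collection of edge-disjoint subnetworks that are all traversed by one path. If $\theta$ is supported on a chain, then $V_N(\theta)=\sum_X\lambda(X)V_X(\theta)$. Give the members of a chain independent priors. Conditionally on the other weights, a $B$-search on $N$ induces a $B$-search on each member. Hence, for every chain,
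$$\mathrm{hard}_B(N)\ge\sum_X\lambda(X)\,\mathrm{hard}_B(X).\tag{9}$$

**Lemma 6 (Finding forks).** *Let $b\ge2$ and $B\ge1$ be integers, and put $h=2Bb^2$. Suppose $N$ is uniform of width $w\ge2h^2$ and $\mathrm{hard}_B(N)<1/(2b)$. Then $N$ has a chain of forks such that:*

- *each fork has relative length at most $1/b$;*
- *their total relative length is at least $1-3/b$;*
- *all their branches have width at least $w/(2h^2)$.*

*Proof.* Call a subnetwork *long* if its relative length exceeds $1/b$, and *narrow* if its width is below $w/h$.

**Step 1: short, wide pieces.** Let $Z_1,\dots,Z_p$ be the maximal subnetworks that are both long and narrow. They are edge-disjoint. A path meets fewer than $b$ of them, so a $B$-search touches at most $Bb$ of them.

If $p\ge1$, put $\theta=1$ on a uniformly random $Z_i$ and zero elsewhere. The search misses $Z_i$ whenever its run on $\theta=0$ does. Thus $\mathrm{hard}_B(N)\ge(1-Bb/p)/b$, which forces $p<2Bb$.

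Each $Z_i$ contains less than a $1/h$ fraction of the edges of $N$. Together they contain less than a $1/b$ fraction. So one of the $w$ disjoint paths has at least $(1-1/b)L_N$ edges outside all the $Z_i$.

Let $e$ be such an edge. It is narrow, so it is not long. Call the largest non-long subnetwork containing $e$ a *cell*. The parent of this cell is long, so it is a series composition and has the same width as the cell. The parent is not narrow, because $e$ lies in no $Z_i$. The cells therefore form a chain of total relative length at least $1-1/b$, and each has width at least $w/h$.

**Step 2: forks inside the cells.** Descend from each cell by the following rules.

- At a series composition, enter every component.
- At a fork whose branches both have width at least $w/(2h^2)$, stop and *keep* the fork.
- At any other fork, call a branch of smaller width a *side branch* and enter the other branch.
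- After passing $h$ side branches along one line of descent, stop and call the current subnetwork a *dead end*.

The width stays at least $w/h-h\cdot w/(2h^2)=w/(2h)>1$, so the descent never reaches a single edge. The kept forks and the dead ends thus form a chain with the same total length as the cells. It remains to show that the total relative length $\zeta$ of the dead ends is at most $2/b$.

Mark each side branch independently with probability $1/h$. Put $\theta=1$ on marked branches and zero elsewhere. Each dead end has a marked side branch above it with probability at least $1/2$. The topmost marked branches form a chain, and each is at least as long as all the dead ends in its fork combined. Hence $\mathbb EV_N(\theta)\ge\zeta/2$.

Side branches are edge-disjoint, and a $B$-search is covered by fewer than $B$ paths. So the side branches it touches have total relative length at most $B$. Whether a side branch is touched is determined by the weights outside it, and is therefore independent of its own mark. It follows that $\mathbb EV_N(\theta\mathbf 1_U)\le B/h$.

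Thus $\zeta/2-B/h<1/(2b)$, which gives $\zeta<1/b+1/b^2\le2/b$. ∎

Fix $\kappa\in[1/2,1)$ and put $\eta=(1-\kappa)/2$. A *$0$-diamond* is any uniform network. A *$j$-diamond* is a uniform network with a specified chain of forks, each of relative length at most $1/b$ and of total relative length at least $\kappa$, whose branches are $(j-1)$-diamonds.

**Lemma 7 (Dichotomy).** *Let $b\ge3/\eta$ and $h=2Bb^2$. If $N$ is uniform of width at least $(2h^2)^j$ and $\mathrm{hard}_B(N)<\eta^j/(2b)$, then $N$ is a $j$-diamond.*

*Proof.* We induct on $j$, the case $j=0$ being trivial. Take the chain from Lemma 6. Discard each fork that has a branch $X$ with $\mathrm{hard}_B(X)\ge\eta^{j-1}/(2b)$. Applying (9) to one such branch from each discarded fork shows that the discarded relative length is less than $\eta$. The remaining forks have total relative length at least $1-2\eta=\kappa$. Their branches satisfy the inductive hypothesis. ∎

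**Lemma 8 (Diamonds are hard).** *If $N$ is an $R$-diamond with $R=kt$ for positive integers $k$ and $t$, then*
$$\mathrm{hard}_{2^k}(N)\ge\kappa^R\big((1-2^{-t})^k-2^{R+1}/\sqrt b\big).$$

*Proof.* A *$0$-type* is a bit. A *$j$-type* is a finitely supported distribution on ordered pairs of $(j-1)$-types. The *value* $\mathrm{val}$ of a bit is the bit itself. The value of a $j$-type is the expected maximum of the values in its pair.

A $j$-type defines a prior on every $j$-diamond. For $j=0$, all weights equal the bit. For $j\ge1$, each fork $v$ of the chain independently draws a pair of types, and its branches independently draw weights from these types. Multiply the resulting weights by $\kappa/\sum_v\lambda(v)\le1$, and put zero elsewhere.

Under this prior, $V_N(\theta)/\kappa^j$ is a weighted average over forks of the larger of the two corresponding branch quantities, taken before scaling. Each averaging weight is at most $2/b$. Replacing the branch quantities by the values of their types costs at most twice the preceding level's mean absolute error. The remaining average of independent variables has standard deviation at most $1/\sqrt b$. By induction,
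$$\mathbb E\big|V_N(\theta)/\kappa^j-\mathrm{val}\big|\le(2^j-1)/\sqrt b.\tag{10}$$

For $j$-types $\mathsf Y$ and $\mathsf Z$, write $\mathsf Y\equiv_p\mathsf Z$ if they give the same law to $\theta|_U$ on every $j$-diamond, for every fixed $U$ with $\mathrm{wd}(U)<p$. Suppose that
$$\mathrm{val}(\mathsf Y)=1,\qquad\mathsf Y\equiv_p\mathsf Z,\qquad\mathsf Y\equiv_{2p}\mathsf X.\tag{11}$$
Define types one level higher by
$$\mathsf Y'=\tfrac12(\mathsf Y,\mathsf Z)+\tfrac12(\mathsf Z,\mathsf Y),\qquad\mathsf X'=\tfrac12(\mathsf X,\mathsf X)+\tfrac12(\mathsf Z,\mathsf Z),\qquad\mathsf Z'=(\mathsf Z,\mathsf Z).$$

We claim that the new types also satisfy (11). The first two conditions are immediate. For the third, let $\mathrm{wd}(U)<2p$ and consider one fork. On one of its branches, $\mathrm{wd}(U)$ is below $p$, so $\mathsf X$, $\mathsf Y$ and $\mathsf Z$ induce the same law there. On the other branch, $\mathsf X$ and $\mathsf Y$ induce the same law. Under both $\mathsf Y'$ and $\mathsf X'$, the law on this fork is therefore a product: the common law on the first branch, and the equal mixture of $\mathsf Y$ and $\mathsf Z$ on the second. Forks are independent, so $\mathsf Y'\equiv_{2p}\mathsf X'$.

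This step preserves $\mathrm{val}(\mathsf Z)$ and halves $\mathrm{val}(\mathsf X)-\mathrm{val}(\mathsf Z)$. If we start with $\mathsf X=\mathsf Y$, then after $t$ steps
$$1-\mathrm{val}(\mathsf X)=(1-2^{-t})\big(1-\mathrm{val}(\mathsf Z)\big).$$
We then rename $\mathsf X$ as $\mathsf Z$, double $p$, reset $\mathsf X=\mathsf Y$, and repeat. Begin with the bits $\mathsf Y=1$ and $\mathsf Z=0$, and with $p=1$. After $k$ repetitions we have $R$-types $\mathsf Y\equiv_{2^k}\mathsf Z$ whose values differ by $(1-2^{-t})^k$.

Each possible transcript of a $2^k$-search is an event that specifies $\theta|_U$ for one set $U$ with $\mathrm{wd}(U)<2^k$. So the transcript has the same law under both priors, and
$$\mathbb E_{\mathsf Y}V_N(\theta\mathbf 1_U)=\mathbb E_{\mathsf Z}V_N(\theta\mathbf 1_U)\le\mathbb E_{\mathsf Z}V_N(\theta).$$
The prior $\mathsf Y$ thus gives $\mathrm{hard}_{2^k}(N)\ge\mathbb E_{\mathsf Y}V_N(\theta)-\mathbb E_{\mathsf Z}V_N(\theta)$. Now apply (10) to both types. ∎

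*Proof of Theorem 3.* Choose a positive integer $t$ with $1-2^{-t}\ge2^{-\alpha/4}$, and let $\kappa=2^{-\alpha/(4t)}$. These choices, and hence $\eta$, depend only on $c$. For an integer $k\ge1$, put
$$R=kt,\qquad b=2^{2R+2k+4},\qquad\epsilon=\frac{\eta^R}{4b},\qquad B=\big\lceil(2^k/\epsilon)^{1/\alpha}\big\rceil,\qquad h=2Bb^2.$$
Then $h=2^{O(k)}$, so $(2h^2)^R\le2^{C_0k^2}$ for a constant $C_0$. Take $k=\lfloor\sqrt{(\log_2m)/C_0}\rfloor$.

For large $m$, we have $b\ge3/\eta$ and $2^k\le B\le m\le T$, and $G'$ has width at least $(2h^2)^R$. There are two cases.

**Case 1: $\mathrm{hard}_B(G')>\epsilon$.** For large $m$, we have $\epsilon B\ge\epsilon B^\alpha\ge2^k\ge16$. Lemma 5 gives
$$\mathrm{Reg}^*(G,T)\ge\tfrac1{16}\,2^kLT^{1-\alpha}.$$

**Case 2: $\mathrm{hard}_B(G')\le\epsilon$.** By Lemma 7, $G'$ is an $R$-diamond. By Lemma 8,
$$\mathrm{hard}_{2^k}(G')\ge2^{-\alpha k/4}\big(2^{-\alpha k/4}-2^{-k-1}\big)>\tfrac12\,2^{-\alpha k/2}.$$
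For large $m$, the right side is at least $16/2^k$. Lemma 5, applied with budget $2^k$, gives
$$\mathrm{Reg}^*(G,T)\ge\tfrac1{32}\,2^{\alpha k/2}LT^{1-\alpha}.$$

Since $k=\Theta(\sqrt{\log m})$, both cases give the stated bound. ∎
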